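# FIRE FROM ONE SPARK: A SHORT PROOF FOR POLICY OPTIMIZATION IN STOCHASTIC CMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FIRE (Anonymous, 2026) is a projection-free policy optimization method for stochastic Constrained Markov Decision Processes (CMDPs). It has $\widetilde{\mathcal O}(\sqrt T)$ regret and strong violation under bandit feedback and unknown transitions, without Slater's condition. We give a short, self-contained proof of this theorem for the same algorithm and with the same explicit constants. The proof rests on one inequality: at each state-action pair, the expected ratio of the old action probability to the new one is at most the exponential of a Bellman residual. These residuals telescope along the comparator's trajectory, which puts the regret in the exponent of a supermartingale. We need no bias decomposition, no exponential-weights regret bound, no coupling at restarts, and no transfer from realized to mean losses.

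## 1 INTRODUCTION

An online learner in a CMDP must compete with the best feasible policy while keeping its constraint violation small. *Strong violation* adds up the positive parts of the episodes' expected costs, so safe episodes cannot pay for unsafe ones. The main theorem of Anonymous (2026, Theorem 4.3), which we call *the source*, bounds both regret and strong violation for FIRE. This algorithm passes an exponentially weighted penalty, in the style of Sinha & Vaze (2024), to restarted copies of the optimizer `PO-DB` (Luo et al., 2021).

To our knowledge, the source contains the only earlier proof of this theorem. Other Slater-free $\sqrt T$ bounds concern different methods or feedback. Stradi et al. (2025) project onto occupancy measures. Zhou (2026) also bounds strong regret, by searching over softmax planning problems in each episode. Yu et al. (2026) use full feedback. Li & Tsuchiya (2026) and Levy et al. (2026) improve on the unconstrained regret of `PO-DB` with new optimizers.

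Most of the source's proof controls the optimizer. Following Luo et al. (2021), it splits the regret into two bias terms and an exponential-weights term. It then extends the bound to random restart times and converts realized losses into mean losses.

Table 1: The two proofs. Numbers in the middle column refer to the source.

| Task | Source | This paper |
|---|---|---|
| Estimation error and policy update | Three terms, three concentration events (Eqs. 16–20) | **Proposition 3.1, one event** |
| Cancelling the bonuses | Layer-by-layer argument (Eqs. 21–22) | **Part of the same proposition** |
| Random restarts | Prefix certificate and auxiliary continuation (C.1–C.4) | **Sum over a predictable set** |
| Realized to mean losses | Freedman's inequality for each copy (D.8) | **Not needed** |
| Changing the transition model | Three arguments (C.2.1, D.2, D.5) | **One identity** |
| Visit counts | Two arguments (Eq. 25, D.6) | **One lemma** |

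**Our Contributions:** We ask: *can the optimizer be analyzed in a single step?*

- We prove a pointwise bound on one policy update (Proposition 3.1). It directly controls the mean-loss regret of a copy with a random start and end (Lemma 3.2).
- We deduce every assertion of the source's theorem (Theorem 4.2). We assume no lemma of the source and no guarantee for `PO-DB`. The only cited results we use are Hoeffding's inequalities.

The closest precedent for Proposition 3.1 is Foster et al. (2022), whose exploration-by-optimization objective contains the same exponential moment for a single distribution over decisions. Neu (2015) showed that implicit exploration pays for second-order terms, and Luo et al. (2021) introduced dilation to pay for the bonuses. Our step is to combine these ideas into one Bellman residual at each state-action pair. The width estimates, the sum over scales, and the closing drift argument follow the source in shortened form.

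Appendix A collects elementary tools, and Appendices B and C contain the proofs.

## 2 PROBLEM SETTING

We write $[T]=\{1,\dots,T\}$ and $[z]^+=\max\{z,0\}$.

**Constrained Markov Decision Process:** The finite state space $X$ has layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$, and $A$ is a finite action set. Every transition kernel, including the unknown true kernel $P$, moves from one layer to the next. Let $S=|X|$ and $D=S|A|$, so $H<S\le D$. Pairs $(x,a)$ always have $x\neq x_H$.

**Value Functions:** Let $q^{\pi,P'}(x,a)$ be the probability that policy $\pi$ visits $(x,a)$ under kernel $P'$, and let $V^{\pi,P'}(y)=\langle q^{\pi,P'},y\rangle$. Each occupancy $q^{\pi,P'}$ has total mass $H$. We abbreviate
$$(P'f)(x,a)=\sum_{x'}P'(x'\mid x,a)f(x'),\qquad (\pi y)(x)=\sum_a\pi(a\mid x)y(x,a),\qquad(\pi y)(x_H)=0.$$
The *value function* of $(\pi,P',y)$ is the solution of $f=\pi(y+P'f)$. When needed, we read a function of $x$ as a function of $(x,a)$.

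**Learning Protocol:** In episode $t\in[T]$, the learner runs $\pi_t$ and sees the losses $\ell_t(x,a)\in[0,1]$ and costs $c_t(x,a)\in[-1,1]$ of the visited pairs. The vectors $(\ell_t,c_t)$ are i.i.d. with means $(\ell,c)$ and independent of the randomness that draws actions and transitions. Let $\mathbf 1_t(x,a)$ indicate a visit, and let $\mathbb E_t$ condition on all episodes before $t$. A quantity determined by those episodes is *predictable*.

Assume that some policy has $V^{\pi,P}(c)\le0$, and let $q^\star$ be the occupancy of one with the least mean loss. With $q_t=q^{\pi_t,P}$, the regret and strong violation are
$$\mathfrak R_T=\sum_{t=1}^T\langle q_t-q^\star,\ell\rangle,\qquad \mathfrak V_T=\sum_{t=1}^T[\langle q_t,c\rangle]^+ .$$

## 3 PROPOSED METHODOLOGY

We first recall the algorithm. Fix $\delta\in(0,1)$ and set
$$\varepsilon=\frac{\delta}{27T^2},\qquad L=\log\frac{TD}{\varepsilon},\qquad \eta=\min\Big\{\frac1{24H^3},\frac1{\sqrt{DHT}}\Big\},\qquad\gamma=2\eta H .$$

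**Queue and Scale:** FIRE uses a predictable cost estimate $g_t\le H$ and a parameter $\lambda>0$, both specified in Section 4. Starting from $\zeta_0=0$, it sets
$$\zeta_t=\zeta_{t-1}+[g_t]^+,\qquad w_t=\lambda e^{\lambda\zeta_t}\mathbf 1\{g_t>0\}.$$
The scale $W_t$ is the least number of the form $2^k(1+\lambda e^{\lambda H})$, $k=0,1,\dots$, that is at least $1+\lambda e^{\lambda(\zeta_{t-1}+H)}$. Thus $W_t\ge1+w_t$, and the loss given to the optimizer,
$$u_t=\frac{\ell_t+w_tc_t+W_t}{2W_t},$$
has entries in $[0,1]$. We write $\bar u_t=\mathbb E_tu_t$. A new *copy* of `PO-DB` starts in episode 1 and whenever $W_t$ changes, with the uniform policy and no data.

**Confidence Sets:** A copy keeps a snapshot of its own data, with visit counts $n_t$ and empirical kernel $\bar P_t$. Unvisited rows are fixed arbitrarily. The snapshot is refreshed whenever a running count reaches $1\vee2n_t(x,a)$. The set $\mathcal P_t$ consists of the kernels $P'$ satisfying, entrywise,
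$$|P'-\bar P_t|\le4\sqrt{\frac{\bar P_tL}{1\vee n_t}}+\frac{28L}{3(1\vee n_t)}.\tag{1}$$
Here and in Section 4.1, a row known in advance is set to its true value and has radius zero. Let $\overline q_t$ and $\underline q_t$ be the entrywise maximum and minimum of $q^{\pi_t,P'}$ over $P'\in\mathcal P_t$.

**Policy Update:** Let $U_t(x)\in[0,H]$ be the sum of $u_t$ along the trajectory from the layer of $x$ onward. The copy computes
$$\widehat Q_t(x,a)=\frac{\mathbf 1_t(x,a)U_t(x)}{\overline q_t(x,a)+\gamma},\qquad \psi_t=H\,\frac{3\gamma+\overline q_t-\underline q_t}{\overline q_t+\gamma},$$
and the dilated bonus
$$B_t(x,a)=(\pi_t\psi_t)(x)+\Big(1+\frac1H\Big)\max_{P'\in\mathcal P_t}(P'\pi_tB_t)(x,a).\tag{2}$$
Its next policy is $\pi_t^+(a\mid x)\propto\pi_t(a\mid x)e^{-\eta(\widehat Q_t-B_t)(x,a)}$. So $\pi_{t+1}=\pi_t^+$ unless a new copy starts.

**Proposition 3.1 (One-Step Inequality).** *Let $v_t$ be the value function of $(\pi_t,P,\bar u_t)$, and put $f_t=v_t-(1+1/H)\pi_tB_t$. If $P\in\mathcal P_t$, then every pair $(x,a)$ satisfies*
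$$\mathbb E_t\left[\frac{\pi_t(a\mid x)}{\pi_t^+(a\mid x)}\right]\le\exp\Big(\eta\,\big[\bar u_t(x,a)+(Pf_t)(x,a)-f_t(x)\big]\Big).\tag{3}$$

We keep the source's constants. With $K=\log(|A|\sqrt H/\varepsilon)$, they are
$$C_{\rm opt}=H\sqrt{DH}\max\{K,18\},\qquad C_{\exp}=480HS\sqrt{SLDH},$$
$$C_{\rm add}=24H^4K+240HSD\sqrt{SL}\log\frac D\varepsilon,\qquad B_{\rm PO}=12C_{\rm opt}+\frac8{\sqrt3}C_{\exp}+\frac{8C_{\rm add}}{\sqrt T}.$$

**Lemma 3.2 (Regret of One Copy).** *Fix $r\in[T]$, and let $I$ be the possibly empty set of episodes played by the $r$-th copy. With probability at least $1-3\varepsilon$,*
$$\sum_{t\in I}\langle q_t-q^\star,\bar u_t\rangle\le\tfrac18B_{\rm PO}\sqrt T .$$

Both statements are proved in Appendix B.

**Why does one inequality suffice?** The ratios on the left of Equation 3 telescope over episodes, and the residuals on the right telescope over layers. The expectation covers the loss vector and the trajectory together, so the result already concerns mean losses. Since the inequality holds episode by episode, we can apply it on any predictable set of episodes, such as the lifetime of a copy.

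## 4 FIRE: THE STOCHASTIC GUARANTEE

### 4.1 Empirical Estimates and Lower Confidence Values

FIRE's cost estimate uses all past data and is never restarted. Let $N_t$, $\widehat c_t$, and $\widehat P_t$ be the visit counts, empirical costs, and empirical kernel before episode $t$. (The source indexes these by $t-1$.) An unvisited pair has estimated cost zero and an arbitrary fixed row. Put $L_c=\log(18DT/\delta)$, $L_P=\log(18SDT/\delta)$, and
$$\xi_t=\min\Big\{2,\sqrt{\frac{2L_c}{1\vee N_t}}\Big\},\qquad\xi'_t=\min\Big\{1,\sqrt{\frac{L_P}{2(1\vee N_t)}}\Big\}.$$
On layer $h$, let $b_t=\min\{2+2H,\ \xi_t+H|X_{h+1}|\xi'_t\}$. FIRE takes $g_1=0$ and, for $t\ge2$,
$$\beta_t=V^{\pi_t,\widehat P_t}(b_t),\qquad g_t=V^{\pi_t,\widehat P_t}(\widehat c_t)-\beta_t .$$
The source's width constant (its Equation 34) equals
$$\Gamma_\beta=C_\beta\Big[4\sqrt{DHT}+D\Big(2+3\log\frac{18D}\delta\Big)\Big],\qquad C_\beta=\sqrt{2L_c}+(H+4H^2)S\sqrt{L_P/2}.$$

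**Lemma 4.1 (Cost Estimates).** *With probability at least $1-\delta/3$, we have $g_t\le\langle q_t,c\rangle\le g_t+2\beta_t$ for all $2\le t\le T$, and $\sum_{t=2}^T\beta_t\le\Gamma_\beta$.*

This is also Lemma 4.1 of the source. We prove it in Appendix C.1.

### 4.2 Bounding the Regret and Strong Violation

With $L_Z=\log(6T^2/\delta)$, FIRE's remaining parameters are
$$B_F=B_{\rm PO}+16H\sqrt{2L_Z}+\frac{32HL_Z}{3\sqrt T},\qquad\lambda=\frac1{H+2eB_F\sqrt T}.$$
Let $\mathcal J_T=\sum_{t=1}^T\langle q_t-q^\star,\ell+w_tc\rangle$ be the population surrogate regret.

**Theorem 4.2 (FIRE Bounds; Theorem 4.3 of the source).** *Whenever the conclusions of Lemma 4.1 hold, $\mathfrak R_T+e^{\lambda\zeta_T}-1\le\mathcal J_T$. Moreover, with probability at least $1-\delta$,*
$$\mathfrak R_T\le B_F\sqrt T+1,\qquad\zeta_T\le\frac{\log\big(2[B_F\sqrt T+1+HT]\big)}\lambda,\qquad\mathfrak V_T\le H+\zeta_T+2\Gamma_\beta .$$
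*In particular, the regret and the strong violation are both at most $\widetilde{\mathcal O}(\sqrt T)$.*

The proof is in Appendix C.2.

## 5 CONCLUSION

FIRE's guarantee follows from a one-step inequality, standard confidence estimates, and a drift argument. The terms by which $B_F$ exceeds $B_{\rm PO}$ pay, in the source, for passing from realized to mean losses. Our proof does not need them, and we keep them only so that the algorithm and the statement are unchanged. We have not revisited the source's separate lower bound or its adversarial algorithm, ICE.

## REFERENCES

Anonymous. A song of fire and ice: Policy optimization in stochastic and adversarial CMDPs. Submitted to ICLR 2027, 2026.

Dylan J. Foster, Alexander Rakhlin, Ayush Sekhari, and Karthik Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022. arXiv:2206.13063.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

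Orin Levy, Aviv Rosenberg, Alon Cohen, and Yishay Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

Mingyi Li and Taira Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.

Haipeng Luo, Chen-Yu Wei, and Chung-Wei Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021. arXiv:2107.08346.

Gergely Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015. arXiv:1506.03271.

Masashi Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.

Abhishek Sinha and Rahul Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

Francesco Emanuele Stradi, Eleonora Fidelia Chiefari, Matteo Castiglioni, Alberto Marchesi, and Nicola Gatti. Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114, 2025.

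Kihyun Yu, Honghao Wei, and Dabeen Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.

Zihan Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.

## A Elementary Tools

The tools in this appendix are standard.

### A.1 Telescoping Along a Trajectory

If $f(x_H)=0$, the increments of $f$ along any trajectory sum to $-f(x_0)$. Taking expectations gives
$$\langle q^{\pi,P_1},\,y_1+P_1f-f\rangle=V^{\pi,P_1}(y_1)-f(x_0).\tag{4}$$
When $f$ is the value function of $(\pi,P_2,y_2)$, this is the simulation identity
$$V^{\pi,P_1}(y_1)-V^{\pi,P_2}(y_2)=\langle q^{\pi,P_1},\,y_1-y_2+(P_1-P_2)f\rangle.\tag{5}$$

### A.2 Sums over Predictable Sets

Call a random set $I\subseteq[T]$ predictable if each event $\{t\in I\}$ is. Examples are $[T]$ and the episodes of the $r$-th copy. Suppose that $Z_t$ is determined by the end of episode $t$ and that $\mathbb E_te^{Z_t}\le1$ whenever $t\in I$. The tower rule gives $\mathbb E\exp(\sum_t\mathbf 1\{t\in I\}Z_t)\le1$, so Markov's inequality yields
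$$\Pr\Big(\sum_{t\in I}Z_t>\log\frac1\alpha\Big)\le\alpha.\tag{6}$$

**Lemma A.1 (Visit Counts).** *Let $I$ be predictable, let $N_t^I$ count visits in the episodes of $I$ before $t$, and put $\sigma^I_t=\langle q_t,(1\vee N_t^I)^{-1/2}\rangle$. With probability at least $1-\alpha$,*
$$\sum_{t\in I}\sigma_t^I\le4\sqrt{DHT}+2H\log(1/\alpha).$$

*Proof.* The variable $Y_t=\langle\mathbf 1_t,(1\vee N_t^I)^{-1/2}\rangle\in[0,H]$ has conditional mean $\sigma_t^I$. Since $e^{-z}\le1-z/2$ on $[0,1]$, Equation 6 applies to $Z_t=(\sigma_t^I/2-Y_t)/H$. A pair visited $n$ times in $I$ contributes $\sum_{k=0}^{n-1}(1\vee k)^{-1/2}\le2\sqrt n$ to $\sum_{t\in I}Y_t$. There are at most $HT$ visits in all, so Cauchy–Schwarz gives $\sum_{t\in I}Y_t\le2\sqrt{DHT}$. □

### A.3 Confidence Events

We use Theorem 1 of Hoeffding (1963) in two forms. If $\hat p$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $p$, then each of the events
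$$2(\hat p-p)^2>s/n\qquad\text{and}\qquad\mathrm{kl}(\hat p\,\|\,p)>s/n$$
has probability at most $2e^{-s}$. Here $\mathrm{kl}$ is the binary relative entropy.

Given the past, whether an episode visits $(x,a)$ is independent of the cost and the successor drawn there. Within a predictable set, the successive costs seen at a pair are therefore i.i.d., and so are its successors. We pad these sequences to length $T$ with fresh samples and take union bounds over entries and sample sizes $n\le T$. For unvisited pairs, the bounds below are trivial.

The first form, with $s=L_c$ for the rescaled costs and $s=L_P$ for the transitions, shows that with probability at least $1-2\delta/9$,
$$|\widehat c_t-c|\le\xi_t\quad\text{and}\quad|\widehat P_t-P|\le\xi'_t\quad\text{entrywise, for all }t.\tag{7}$$

For the second form, take $s=4L$ and recall that relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(\hat p\,\|\,p)\ge(\sqrt{\hat p}-\sqrt p)^2$ (cf. Okamoto, 1959). Outside the bad event, $|\sqrt p-\sqrt{\hat p}|\le2\sqrt{L/n}$. Hence $|p-\hat p|\le4\sqrt{\hat pL/n}+4L/n$, which is within the radius of Equation 1. For the episodes $I$ of the $r$-th copy, this gives
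$$\Pr(P\notin\mathcal P_t\text{ for some }t\in I)\le2SDTe^{-4L}\le\varepsilon.\tag{8}$$

## B Omitted Details for the Optimizer

### B.1 Proof of Proposition 3.1

We drop the index $t$ on all quantities. Put $Q=\bar u+Pv\in[0,H]$ and $\theta=\gamma/(\overline q+\gamma)$. Given the past, the loss vector and the trajectory are independent. Together with $\gamma=2\eta H$, this gives
$$\mathbb E_t\widehat Q=\frac q{\overline q+\gamma}\,Q,\qquad0\le2\eta\widehat Q\le\theta\le1 .$$
Since $P\in\mathcal P$, we have $\underline q\le q\le\overline q$, and so $q/(\overline q+\gamma)\le1-\theta$. At every pair, therefore,
$$\begin{aligned}\mathbb E_t[\widehat Q+2\eta\widehat Q^2]&\le(1+\theta)(1-\theta)Q\le Q,\\ \mathbb E_t[\widehat Q-2\eta\widehat Q^2]&\ge\frac{(1-\theta)q}{\overline q+\gamma}\,Q\ge\frac{q-\gamma}{\overline q+\gamma}\,Q\ge Q-\psi.\end{aligned}\tag{9}$$
Also $0\le\psi\le3H$, so Equation 2 gives $0\le B\le3eH^2$, and hence $2\eta B\le1/H$.

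Fix $(x,a)$. By the update rule,
$$\frac{\pi(a\mid x)}{\pi^+(a\mid x)}=e^{-\eta B(x,a)}\sum_{a'}\pi(a'\mid x)\,e^{z(a')},\qquad z(a')=\eta\big[\widehat Q(x,a)-\widehat Q(x,a')+B(x,a')\big].$$
As $|z|\le1$, we have $e^z\le1+z+z^2$. Moreover, $(i-j+k)^2\le2(i^2+j^2+k^2)$ for nonnegative $i,j,k$. Equation 9 and $2\eta B\le1/H$ then give
$$\mathbb E_te^{z(a')}\le1+\eta\Big[Q(x,a)-Q(x,a')+\psi(x,a')+\Big(1+\frac1H\Big)B(x,a')\Big].$$
Since $\pi Q=v$, the right side averages over $a'\sim\pi(\cdot\mid x)$ to $1+\eta[Q(x,a)+(\pi\psi)(x)-f(x)]$. Using $1+s\le e^s$, we obtain
$$\mathbb E_t\left[\frac{\pi(a\mid x)}{\pi^+(a\mid x)}\right]\le\exp\big(\eta\,[Q+\pi\psi-B-f](x,a)\big).$$
Finally, choosing $P'=P$ in Equation 2 shows that
$$Q+\pi\psi-B\le\bar u+Pv-(1+1/H)P\pi B=\bar u+Pf.\qquad\square$$

### B.2 Proof of Lemma 3.2

**The supermartingale:** Define
$$\Phi(\pi)=\sum_{x,a}\frac{q^\star(x,a)}H\log\frac1{\pi(a\mid x)},\qquad m_t=\Big(1+\frac1H\Big)(\pi_tB_t)(x_0).$$
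The potential $\Phi$ is nonnegative and equals $\log|A|$ at the uniform policy. Suppose that $P\in\mathcal P_t$. The weights $q^\star/H$ sum to one, so Hölder's inequality, Proposition 3.1, and Equation 4 give
$$\mathbb E_te^{\Phi(\pi_t^+)-\Phi(\pi_t)}\le\exp\Big(\frac\eta H\langle q^\star,\bar u_t+Pf_t-f_t\rangle\Big)=\exp\Big(\frac\eta H\big[m_t-\langle q_t-q^\star,\bar u_t\rangle\big]\Big).$$
Thus Equation 6 applies on the predictable set $\{t\in I:P\in\mathcal P_t\}$ to
$$Z_t=\Phi(\pi_t^+)-\Phi(\pi_t)+\frac\eta H\big[\langle q_t-q^\star,\bar u_t\rangle-m_t\big].$$
By Equation 8, this set is all of $I$ except with probability $\varepsilon$. The increments of $\Phi$ over $I$ telescope to at least $-\log|A|$. Hence, with probability at least $1-2\varepsilon$, we have $P\in\mathcal P_t$ throughout $I$ and
$$\sum_{t\in I}\langle q_t-q^\star,\bar u_t\rangle\le\frac H\eta\log\frac{|A|}\varepsilon+\sum_{t\in I}m_t.\tag{10}$$
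We work on this event.

**The bonus at the initial state:** The set $\mathcal P_t$ constrains each row separately, so the maximizing rows in Equation 2 form a kernel in $\mathcal P_t$. Unrolling the recursion under that kernel gives
$$m_t\le(1+1/H)^H\langle\overline q_t,\psi_t\rangle\le3H\big(3\gamma D+\|\overline q_t-\underline q_t\|_1\big).$$

Let $P'\in\mathcal P_t$, let $0\le f\le1$, and put $z=\sqrt{SL/(1\vee n_t)}$. At each pair, $|(P'-P)f|$ is at most half the $\ell_1$ distance between the two rows. Summing Equation 1 over successors and using Cauchy–Schwarz, we get
$$|(P'-P)f|\le\min\Big\{1,\,4z+\frac{28}3z^2\Big\}\le6z\le9\sqrt{\frac{SL}{1\vee N_t^I}} .$$
The middle step follows by considering $z\ge1/6$ and $z<1/6$ separately. The last uses $1\vee N_t^I\le2(1\vee n_t)$, which holds by the snapshot rule.

Now apply Equation 5 with $P_1=P$, $P_2=P'$, and $y_1=y_2$ the indicator of one state. Its value function lies in $[0,1]$. So the probabilities that $\pi_t$ reaches this state under $P$ and under $P'$ differ by at most $9\sqrt{SL}\,\sigma_t^I$. The action probabilities do not depend on the kernel, and summing over states gives
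$$\|\overline q_t-\underline q_t\|_1\le18S\sqrt{SL}\,\sigma_t^I .$$

**The constants:** By Lemma A.1, outside a further event of probability $\varepsilon$, the right side of Equation 10 is at most
$$\frac{HK}\eta+18\eta H^2DT+216HS\sqrt{SLDHT}+108H^2S\sqrt{SL}\log\frac1\varepsilon .$$
The first term is at most $C_{\rm opt}\sqrt T+24H^4K$. The second is at most $18H\sqrt{DHT}$, so the second and third together are at most $\frac12C_{\exp}\sqrt T$. The fourth is at most $C_{\rm add}-24H^4K$, because $H\le D$. The total is at most
$$\Big(C_{\rm opt}+\frac12C_{\exp}\Big)\sqrt T+C_{\rm add}\le\frac18B_{\rm PO}\sqrt T.\qquad\square$$

## C Omitted Details for the Stochastic Guarantee

### C.1 Proof of Lemma 4.1

Intersect the event of Equation 7 with that of Lemma A.1 for $I=[T]$ and $\alpha=\delta/9$. The intersection has probability at least $1-\delta/3$.

Apply Equation 5 with $(P_1,y_1)=(\widehat P_t,\widehat c_t)$ and $(P_2,y_2)=(P,c)$. Here $|f|\le H$, so $|\widehat c_t-c+(\widehat P_t-P)f|$ is bounded by both terms of the minimum defining $b_t$. Thus $|V^{\pi_t,\widehat P_t}(\widehat c_t)-\langle q_t,c\rangle|\le\beta_t$, which is the first claim.

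Apply it again with $(P_1,y_1)=(P,b_t)$ and $(P_2,y_2)=(\widehat P_t,b_t)$. Now $0\le f\le H(2+2H)\le4H^2$, so
$$\beta_t=\langle q_t,\,b_t+(\widehat P_t-P)f\rangle\le\langle q_t,\,\xi_t+(H+4H^2)S\xi_t'\rangle\le C_\beta\,\sigma_t^{[T]} .$$
Summing gives $\sum_{t=2}^T\beta_t\le C_\beta[4\sqrt{DHT}+2H\log(9/\delta)]\le\Gamma_\beta$. □

### C.2 Proof of Theorem 4.2

**Drift:** Convexity, the conclusions of Lemma 4.1, and $\langle q^\star,c\rangle\le0$ give
$$e^{\lambda\zeta_t}-e^{\lambda\zeta_{t-1}}\le\lambda e^{\lambda\zeta_t}[g_t]^+=w_tg_t\le w_t\langle q_t-q^\star,c\rangle .$$
For $t=1$, all these expressions vanish. Summing and adding $\mathfrak R_T$ proves $\mathfrak R_T+e^{\lambda\zeta_T}-1\le\mathcal J_T$.

**Summing the copies:** With probability at least $1-\delta/3-3T\varepsilon\ge1-\delta$, Lemma 4.1 holds and Lemma 3.2 holds for every $r\in[T]$. Put $\overline W=1+\lambda e^{\lambda(\zeta_T+H)}$. The scales of successive copies at least double and never exceed $2\overline W$, so they sum to at most $4\overline W$. Since $q_t$ and $q^\star$ have equal mass,
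$$\mathcal J_T=\sum_{t=1}^T2W_t\langle q_t-q^\star,\bar u_t\rangle\le B_{\rm PO}\sqrt T\,\overline W\le B_F\sqrt T+\tfrac12e^{\lambda\zeta_T}.$$
The last step uses $B_{\rm PO}\le B_F$, $\lambda H\le1$, and $e\lambda B_F\sqrt T\le1/2$.

**Regret and violation:** Combining the two bounds on $\mathcal J_T$ gives
$$\mathfrak R_T+\tfrac12e^{\lambda\zeta_T}\le B_F\sqrt T+1 .$$
Dropping the exponential proves the regret bound, and inserting $\mathfrak R_T\ge-HT$ proves the bound on $\zeta_T$. The first episode contributes at most $H$ to the violation. For $t\ge2$, Lemma 4.1 gives $[\langle q_t,c\rangle]^+\le[g_t]^++2\beta_t$. Hence $\mathfrak V_T\le H+\zeta_T+2\Gamma_\beta$.

For fixed $H$, $S$, and $|A|$, each of $B_F\sqrt T$, $1/\lambda$, and $\Gamma_\beta$ is $\widetilde{\mathcal O}(\sqrt T)$, which gives the stated rates. □
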